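# Every closed subset of a Banach space is the intersection of two compactly epi-Lipschitzian sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets are intersections of compactly epi-Lipschitzian sets when no qualification condition on normal cones is imposed. In a Banach space of dimension at least two, every nonempty closed set is the intersection of two closed compactly epi-Lipschitzian sets. The compact set in the definition can be a segment for one of them and a two-dimensional disc for the other. The pair satisfies a global linear error bound, and translating one set by $z$ moves the intersection by at most a constant times $\|z\|$. In infinite dimension, two sets defined by segments do not always suffice, while three do.

## 1. Introduction

Epi-Lipschitzian sets go back to Rockafellar [14]. Borwein and Strojwas [3] enlarged this class for use in infinite dimension. They call a subset $C$ of a Banach space $X$ *compactly epi-Lipschitzian* (CEL) at $\bar x\in C$ when
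$$C\cap V+t\gamma B_X\subset C-tH\qquad\text{for all }t\in\,]0,\gamma] \tag{1}$$
for some $\gamma>0$, some open neighbourhood $V$ of $\bar x$ and some compact set $H$. Epi-Lipschitzian sets correspond to a singleton $H$.

In finite dimension every set is CEL. In infinite dimension the property is a nonlinear form of finite codimension. Borwein, Lucet and Mordukhovich [2] showed that a closed convex set is CEL iff its affine hull is closed and of finite codimension and its relative interior is nonempty. Ioffe [7] characterized general CEL sets by their normals. Representations of epi-Lipschitzian sets in infinite dimension were obtained in [4,5].

Jourani [9, Theorem 4.2] proved that if two closed sets $A$ and $B$ are CEL at $\bar x$ and
$$\partial d(\bar x,A)\cap(-\partial d(\bar x,B))=\{0\},$$
where $\partial$ is the approximate subdifferential, then $A\cap B$ is CEL at $\bar x$. Mordukhovich and Wang [11] gave such rules for sequential normal compactness, which is compared with the CEL property in [6]. Jourani also noted that some condition is needed: a closed convex pointed cone with interior meets its opposite in a single point.

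In that example the two sets merely touch, and a small translation separates them. This suggests three questions, which to our knowledge have not been considered.

*Which sets are intersections of two CEL sets?*

*Does anything of the CEL property survive when the two sets meet in a stable way?*

*How large must the compact sets $H$ be?*

A closed subset of a hyperplane is easily obtained, by cutting the epigraph of its distance function with a half-space. This device does not apply to sets such as the positive cone of $\ell^2$, which is CEL nowhere and lies in no closed hyperplane.

We show that every closed set occurs. In dimension at least two, every nonempty closed set even occurs as a stable intersection (Theorem 4.1). The pair then satisfies the metric inequality, which is the usual substitute for the condition above in the calculus of normal cones [12]. Thus this inequality implies no compactness property of the intersection.

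The third question has an exact answer in infinite dimension. Every closed set is an intersection of $m$ CEL sets, with compact sets of dimensions at most $n_1,\dots,n_m\ge1$, iff $m\ge2$ and $n_1+\dots+n_m\ge3$ (Theorem 4.3). The lower bound comes from a topological obstruction (Theorem 4.2).

The construction uses Whitney's idea [15] of a grid whose mesh is proportional to the distance from the set. Our grid coarsens continuously, and its points merge only within rows. This is what allows one of the two compact sets to be a segment.

## 2. Notation and preliminaries

All spaces are real Banach spaces. The closed unit ball of $X$ is $B_X$, the distance to a set $S$ is $d(\cdot,S)$, and $\operatorname{haus}$ is the Hausdorff distance. The space $\mathbb R^n$ always carries the norm $|p|=|p_1|+\dots+|p_n|$.

**Definition 2.1.** Let $E\subset X$ be a finite-dimensional subspace. A set $C$ is *CEL along $E$* at $\bar x$ if (1) holds with $H\subset E$. Equivalently, there are $K,\delta>0$ such that, for all $x\in C\cap(\bar x+\delta B_X)$ and $v\in\delta B_X$,
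$$x+v+w\in C\quad\text{for some }w\in E\text{ with }\|w\|\le K\|v\|. \tag{2}$$
If (2) holds for all $x\in C$ and $v\in X$, then $C$ is *globally CEL along $E$*.

For the equivalence, take $t=\|v\|/\gamma$ in one direction and $H=KB_E$ in the other.

It is known that every closed CEL set is CEL along some finite-dimensional subspace (see [7]). We need the following precise form, proved by the Lyusternik–Graves iteration.

**Lemma 2.1.** *Let $C$ be closed and satisfy (1). Let $E$ be a finite-dimensional subspace with $H\subset E+\frac\gamma2B_X$. Then $C$ is CEL along $E$ at every point of $C\cap V$, with $K=1+2\gamma^{-1}\max_{h\in H}\|h\|$.*

**Proof.** Start from $x_0=x$ and $v_0=v$. Given $x_k\in C\cap V$ and $v_k$, put $t_k=\|v_k\|/\gamma$. Choose $h_k\in H$ with $x_{k+1}=x_k+v_k+t_kh_k\in C$. Write $h_k=w_k+r_k$ with $w_k\in E$ and $\|r_k\|\le\gamma/2$, and put $v_{k+1}=-t_kr_k$. Then
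$$\|v_{k+1}\|\le\tfrac12\|v_k\|,\qquad x_{k+1}+v_{k+1}=x_k+v_k+t_kw_k,\qquad \sum_kt_k\|w_k\|\le K\|v\|.$$
Hence $\|x_k-x\|\le(K+2)\|v\|$. The process therefore stays in $V$ when $x$ is near the given point and $v$ is small. The limit of $(x_k)$ is $x+v+\sum t_kw_k$, and it lies in $C$. □

The next lemma is the usual lifting of paths by Euler polygons, as in [1].

**Lemma 2.2.** *Let $C\subset\mathbb R^n$ be closed and satisfy (2) at $\bar x=0$. Let $x\in C$, $|v|=1$ and $|x|+(1+K)r\le\delta$. Then there is a $K$-Lipschitzian map $w:[-r,r]\to E$ with $w(0)=0$ and $x+\tau v+w(\tau)\in C$ for all $\tau$.*

**Proof.** Apply (2) repeatedly with steps $\pm rv/j$ and interpolate linearly. Let $j\to\infty$ and use the Arzelà–Ascoli theorem. □

## 3. A construction of CEL sets

Call a family $(G(s))_{s\ge0}$ of nonempty closed subsets of $\mathbb R^n$ *admissible* if
$$G(0)=\mathbb R^n,\qquad \operatorname{haus}(G(s),G(s'))\le3|s-s'|.$$
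It suffices to check the inequality for $s,s'>0$, provided that $\operatorname{haus}(G(s_k),\mathbb R^n)\to0$ for some sequence $s_k\downarrow0$.

Let $S\subset X$ be nonempty and closed. Let $e_1,\dots,e_n$ be independent unit vectors with span $E$. Fix a continuous linear map $P:X\to\mathbb R^n$ sending them to the canonical basis, and put $M=\|P\|\ge1$. Note that $\|w\|\le|Pw|$ for $w\in E$.

For an admissible family $G$, set
$$\sigma(x)=\tfrac1{32}d(x,S),\qquad f_G(x)=d\big(Px,G(\sigma(x))\big),\qquad C_G=\{x:f_G(x)=0\}.$$
Admissibility gives
$$f_G\le3\sigma,\qquad |f_G(x)-f_G(x')|\le|Px-Px'|+\tfrac3{32}\|x-x'\|. \tag{3}$$

**Proposition 3.1.** *The set $C_G$ is closed and contains $S$. For each $x\in X$ there is $w\in E$ with*
$$x+w\in C_G,\qquad |Pw|\le2f_G(x). \tag{4}$$
*In particular, $C_G$ is globally CEL along $E$ with $K=4M$.*

**Proof.** The first assertion follows from (3). Choose $w_0\in E$ with $P(x+w_0)\in G(\sigma(x))$ and $|Pw_0|=f_G(x)$. Then
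$$f_G(x+w_0)\le3|\sigma(x+w_0)-\sigma(x)|\le\tfrac12f_G(x).$$
Repeating this step and summing the corrections gives (4). If $x\in C_G$, then $f_G(x+v)\le2M\|v\|$ by (3). So (4), applied at $x+v$, gives (2). □

## 4. Main results

The statement of the title is trivial for the empty set and in finite dimension. The remaining case is covered by our first theorem, proved in Section 5.

**Theorem 4.1.** *Let $S$ be a nonempty closed subset of $X$, and let $e_1,e_2\in X$ be linearly independent. Then there are closed sets $A,B\subset X$ and $\kappa>0$ such that*

(a) *$A\cap B=S$;*

(b) *$A$ is globally CEL along $\mathbb Re_1$, and $B$ is globally CEL along $\mathbb Re_1+\mathbb Re_2$;*

(c) *$d(x,S)\le\kappa\,(d(x,A)+d(x,B))$ for all $x\in X$;*

(d) *for every $z\in X$ the set $A\cap(B+z)$ is nonempty, and*
$$\operatorname{haus}\big(A\cap(B+z),S\big)\le\kappa\|z\|.$$

*The constant $\kappa$ and the constants in* (b) *do not depend on $S$.*

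**Remark 1.** In the terminology of [10], the pair is both subregular and semiregular. Together, (c) and (d) give
$$d(x,A\cap(B+z))\le\kappa\big(d(x,A)+d(x,B+z)+2\|z\|\big).$$
Without the term $2\|z\|$ this would be metric regularity. We do not know whether a metrically regular pair exists for every $S$.

**Remark 2.** Such a pair does exist when $S$ lies in a closed hyperplane. After a translation, write $X=Y\oplus\mathbb Re$ with $S\subset Y$, and take
$$A=\{y+te:\ d(y,S)\le|t|\},\qquad B=Y.$$
Both sets are globally CEL along $\mathbb Re$. A point $y+te\in A$ is at distance at most $(1+\|e\|)|t-\tau|$ from $A\cap(Y+\tau e)$, which gives metric regularity.

When both sets are CEL along lines, their intersection is no longer arbitrary: it cannot end at a flat face parallel to these lines. This is proved in Section 6.

**Theorem 4.2.** *Let $A$ and $B$ be closed sets which are CEL at $\bar x\in A\cap B$ along lines $\mathbb Re_1$ and $\mathbb Re_2$ respectively (the lines may coincide). Then there is $\delta>0$ with the following property. Suppose that*

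(i) *$u_1,u_2,v$ are linearly independent, $\|u_i-e_i\|<\delta$ for $i=1,2$, and $\|x-\bar x\|<\delta$;*

(ii) *$A\cap B$ contains a neighbourhood of $x$ in $x+F$, where $F=\mathbb Ru_1+\mathbb Ru_2$.*

*Then $x$ is a limit of points of $A\cap B$ of the form $x+w+sv$ with $w\in F$ and $s>0$.*

We can now say exactly which dimensions are needed.

**Theorem 4.3.** *Let $X$ be infinite-dimensional and let $m,n_1,\dots,n_m$ be positive integers. The following are equivalent:*

(i) *Every nonempty closed set $S\subset X$ is an intersection of closed sets $C_1,\dots,C_m$, where $C_i$ is CEL at each point of $S$ along some subspace of dimension at most $n_i$.*

(ii) *$m\ge2$ and $n_1+\dots+n_m\ge3$.*

*Moreover, some closed subset of $X$ is not the intersection of a closed epi-Lipschitzian set and a closed CEL set.*

**Proof.** (ii) ⇒ (i). For $m=2$ use Theorem 4.1. For $m\ge3$ it suffices to find three sets which are CEL along a line, the others being $X$.

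For $k\in\mathbb Z$ let $\Lambda_k=2^k(2\mathbb Z+1)$. These sets are pairwise disjoint. For $i=0,1,2$ and $k\equiv i\pmod 3$, put $G_i(s)=\Lambda_k$ when $2^k\le s\le2^{k+2}$. As $s$ runs through $[2^{k+2},2^{k+3}]$, move each point of $\Lambda_k$ at constant speed to the nearest point of $\Lambda_{k+3}$. The speed is at most $2$, and every point of $\Lambda_{k+3}$ is reached. So, with $G_i(0)=\mathbb R$, the three families are admissible.

For $s\in[2^k,2^{k+1}]$, two of the sets $G_i(s)$ are $\Lambda_{k-1}$ and $\Lambda_k$. Hence $C_{G_0}\cap C_{G_1}\cap C_{G_2}=S$, and Proposition 3.1 applies.

For the other assertions we use one example. The Josefson–Nissenzweig theorem [8,13] provides norm-one functionals $x_k^*$ converging weak-star to $0$. Choose $v_k$ with $\langle x_k^*,v_k\rangle=1$ and $\|v_k\|\le2$. Choose $c_k$ of norm $4^{-k}$, and let $U_k$ be the open ball of centre $c_k$ and radius $4^{-k}/2$. These balls are pairwise disjoint. The set
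$$S=X\setminus\bigcup_k\{x\in U_k:\ \langle x_k^*,x-c_k\rangle>0\}$$
is closed and contains $0$.

Suppose that $S=A\cap B$ with closed sets $A$ and $B$, where $A$ satisfies (1) at $0$ with $H=\{h\}$ and $B$ is CEL at $0$. Put $u=h-\langle x_k^*,h\rangle v_k$. For large $k$ we have $\|u-h\|<\gamma$, and $c_k-tu\in S\cap V$ for small $t>0$. By (1), $c_k$ is interior to $A$. So $B$ and $S$ agree near $c_k$.

By Lemma 2.1, $B$ is CEL at $c_k$ along a subspace $E$ with a constant $K$, both independent of large $k$. Applying (2) with $x=c_k$ and $v=tv_k$, for small $t>0$, gives $1\le2K\|x_k^*|_E\|$. This is impossible, since $\|x_k^*|_E\|\to0$. The last assertion follows.

(i) ⇒ (ii). Taking $A=X$ above excludes $m=1$. It remains to exclude $S=A\cap B$ with $A$ and $B$ CEL at $0$ along lines $\mathbb Re_1$ and $\mathbb Re_2$. Take $\delta$ from Theorem 4.2, and independent vectors $e_1',e_2'$ with $\|e_i'-e_i\|<\delta$. For large $k$ that theorem applies to
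$$x=c_k,\qquad u_i=e_i'-\langle x_k^*,e_i'\rangle v_k,\qquad v=v_k.$$
Its conclusion contradicts the definition of $S$. □

For convex sets, we can tell exactly when two lines suffice.

**Corollary 4.1.** *For a nonempty closed convex subset $S$ of an infinite-dimensional space $X$, the following are equivalent:*

(i) *$S$ has nonempty interior or lies in a closed affine hyperplane.*

(ii) *$S$ is the intersection of two closed convex sets with nonempty interior.*

(iii) *$S$ is the intersection of two closed sets which, at some point $\bar x\in S$, are both CEL along lines.*

**Proof.** (i) ⇒ (ii). If $S$ has interior points, take $S$ twice. Otherwise use the two sets $\{y+te:d(y,S)\le\pm t\}$, in the notation of Remark 2.

(ii) ⇒ (iii). Convex sets with interior are epi-Lipschitzian.

(iii) ⇒ (i). Suppose $S$ lies in no closed hyperplane, so that $\mathbb R_+(S-S)$ is dense. In Theorem 4.2 we may then take each $u_i$ to be a multiple of some $p_i-q_i$ with $p_i,q_i\in S$. For small $\lambda>0$, the point
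$$x=(1-\lambda)\bar x+\tfrac\lambda4(p_1+q_1+p_2+q_2)$$
satisfies the hypotheses of that theorem. So for each $v\notin F$ there are $w\in F$ and $s>0$ with $x+w+sv\in S$. Since $x-\mu w\in S$ for small $\mu>0$, convexity gives $x+s'v\in S$ for some $s'>0$. The same is clear for $v\in F$. Thus $S-x$ is absorbing, and $S$ has interior points by Baire's theorem. □

In particular, the plane in Theorem 4.1 cannot be replaced by a line when $S$ is the positive cone of $\ell^p$, $1\le p<\infty$.

**Corollary 4.2.** *Let $\dim Z\ge2$, and let $\Phi:Y\rightrightarrows Z$ have nonempty closed graph. Then there are multifunctions $\Phi_1,\Phi_2$ with nonempty closed values, Lipschitzian for the Hausdorff distance, such that $\Phi(y)=\Phi_1(y)\cap\Phi_2(y)$ for all $y\in Y$. This can fail for $Z=\mathbb R$.*

**Proof.** Apply Theorem 4.1 to the graph of $\Phi$, with $e_1,e_2\in\{0\}\times Z$. For $v\in Y\times\{0\}$, relation (2) is the Lipschitz property.

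For the last claim take $Y=\mathbb R^2$, with $\Phi(y)=\mathbb R$ if $y_1\le0$ and $\Phi(y)=\emptyset$ otherwise. The graphs of $\Phi_1$ and $\Phi_2$ would be closed and CEL along $\{0\}\times\mathbb R$. Theorem 4.2, with $F=\{y_1=0\}$, rules this out. □

The construction of Section 3 also has a version for functions.

**Theorem 4.4.** *Let $\dim X\ge3$, and let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. Then $\varphi$ is the maximum of two proper lower semicontinuous functions with CEL epigraphs.*

**Proof.** For $k\in\mathbb Z$ let $Z_k^\pm=\pm(-2)^k/3+2^k\mathbb Z$. Then $Z^\pm_{k+1}\subset Z_k^\pm$, $Z_k^+\cap Z_k^-=\emptyset$, and $|t|\ge2^k/3$ on $Z_k^\pm$. Let $\Gamma_k^\pm$ consist of the points of $\mathbb R^3$ with at least two coordinates in $Z_k^\pm$. Then $\Gamma_k^+\cap\Gamma_k^-=\emptyset$.

Put $G^\pm(0)=\mathbb R^3$ and, for $2^k\le s\le2^{k+1}$,
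$$G^\pm(s)=\Gamma^\pm_{k+1}\cup\big\{p\in\Gamma_k^\pm:\ d\big(p,(Z_{k+1}^\pm)^3\big)\le3(2^{k+1}-s)\big\}.$$
This is consistent, since $G^\pm(2^k)=\Gamma_k^\pm$. Any $p\in\Gamma_k^\pm$ is joined to any $q\in(Z^\pm_{k+1})^3$ by a path in $\Gamma_k^\pm$ of length $|p-q|$: change one coordinate at a time, beginning with the unrestricted one. So both families are admissible. Each family is decreasing with empty intersection, and $G^+(s)\cap G^-(s)=\emptyset$ for $s>0$.

Apply Proposition 3.1 in $X\times\mathbb R$ to $S=\operatorname{epi}\varphi$, with $P(x,r)$ independent of $r$. The sets $C_{G^\pm}$ are closed and CEL, and their intersection is $S$. The function $r\mapsto\sigma(x,r)$ is nonincreasing and tends to $+\infty$ as $r\to-\infty$. Hence $C_{G^\pm}$ are epigraphs of functions which never take the value $-\infty$. □

## 5. Proof of Theorem 4.1

We first build a planar family from which one can always move away along the first axis.

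**Lemma 5.1.** *There is an admissible family $G$ in $\mathbb R^2$ with the following property. If $s>0$, $p\in\mathbb R^2$ and $d(p,G(s))\le\rho\le s/8$, then there is $\tau\in\mathbb R$ with*
$$|\tau|=\rho-d(p,G(s)),\qquad d\big(p+(\tau,0),G(s)\big)\ge\rho.$$

**Proof.** Put $G(0)=\mathbb R^2$. For $h=2^k$, $k\in\mathbb Z$, and $\lambda\in[0,1]$, define
$$G\big(h+\tfrac{\lambda h}2\big)=h\,\big\{(2i,\,j),\ (2i+1-\lambda,\ j+\tfrac\lambda2):\ i,j\in\mathbb Z\big\},$$
$$G\big(\tfrac{3h}2+\tfrac{\lambda h}2\big)=h\,\big\{\big(2i,\ 2j+(1-\lambda)\tfrac l2\big):\ i,j\in\mathbb Z,\ l=0,1,2,3\big\}.$$
The first formula leads from $h\mathbb Z^2$ to $2h\mathbb Z\times\frac h2\mathbb Z$. The second leads from there to $2h\mathbb Z^2$. In each stage a point travels at most $3h/2$, at constant speed, while $s$ increases by $h/2$. So $G$ is admissible.

Say that two points are *in the same row* if they have the same first coordinate. We claim that points of $G(s)$ in different rows are at least $s/4$ apart. In the first stage, a moving point and a fixed point are at least
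$$(1-\lambda)h+\tfrac{\lambda h}2\ge\tfrac h2\ge\tfrac s4$$
apart. In all other cases the first coordinates differ by at least $2h$. This proves the claim.

Let $q\in G(s)$ be nearest to $p$. Choose $\tau$ of the required modulus with $\tau(p_1-q_1)\ge0$, and put $p'=p+(\tau,0)$. If $q'\in G(s)$ is in the row of $q$, then
$$|p'-q'|=|p-q'|+|\tau|\ge\rho,$$
with equality for $q'=q$. If $q'$ is in another row, then $|p'-q'|\ge s/4-\rho\ge\rho$. □

**Proof of Theorem 4.1.** Normalize $e_1,e_2$ and use the notation of Section 3, with the family of Lemma 5.1. Put
$$f=f_G,\qquad g=\max\{\tfrac1{16}\sigma-f,\,0\},\qquad A=\{g=0\},\qquad B=\{f=0\}.$$
By (3), $f$ and $g$ are $2M$-Lipschitzian and vanish on $S$.

*Assertions* (a) *and* (c). Since $\sigma\le16(f+g)$, we have
$$d(x,S)\le512\,(f(x)+g(x))\le1024M\,\big(d(x,A)+d(x,B)\big).$$
This is (c) with $\kappa=1024M$. As $S\subset A\cap B$, it also gives (a).

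*Assertion* (b). For $B$ this is Proposition 3.1. For $A$, let $x$ satisfy $\theta=g(x)>0$. Put $s=\sigma(x)>0$ and
$$\rho=f(x)+2\theta=\tfrac s{16}+\theta\le\tfrac s8.$$
Lemma 5.1 gives $x'=x+\tau e_1$ with $|\tau|=2\theta$ and $d(Px',G(s))\ge\rho$. Since $|\sigma(x')-s|\le\theta/16$,
$$f(x')\ge\tfrac s{16}+\theta-\tfrac{3\theta}{16}\ge\tfrac1{16}\sigma(x').$$
So $x'\in A$. Thus every $x$ can be brought into $A$ by a move of length $2g(x)$ along $\mathbb Re_1$. For $x\in A$ we have $g(x+v)\le2M\|v\|$, and (2) follows with $K=4M$.

*Assertion* (d). If $a\in A\cap(B+z)$, then $d(a,S)\le\kappa\|z\|$ by (c). Conversely, let $x\in S$. We find a point $a\in A\cap(B+z)$ with $\|a-x\|\le2\|z\|$.

Put $s=\sigma(x+z)\le\|z\|/32$. If $s=0$, take $a=x+z$. Otherwise there is $\tau$ with
$$|\tau|\le\tfrac s8,\qquad d\big(P(x+z+\tau e_1),G(s)\big)\ge\tfrac s8.$$
Indeed, either $\tau=0$ works, or Lemma 5.1 applies with $\rho=s/8$.

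Since $x\in S$, relation (3) gives $f(x+\tau e_1)\le3s/256$. By (4) there is $w\in E$ with $|Pw|\le3s/128$ and $x+\tau e_1+w\in B$. Put
$$a=x+z+\tau e_1+w\in B+z.$$
Then $\|a-(x+z)\|\le s/4$, so $|\sigma(a)-s|\le s/128$. Therefore
$$f(a)\ge\frac s8-\frac{3s}{128}-\frac{3s}{128}=\frac{5s}{64}\ge\frac{\sigma(a)}{16}.$$
Hence $a\in A$, and $\|a-x\|\le\|z\|+s/4\le2\|z\|$. □

## 6. Proof of Theorem 4.2

If $\delta$ is small, Lemma 2.1 shows that $A$ is CEL along $\mathbb Ru_1$ at $x$, and that $B$ is CEL along $\mathbb Ru_2$ at $x$. Identify $x+\xi u_1+\eta u_2+sv$ with $(\xi,\eta,s)\in\mathbb R^3$, and replace $A$ and $B$ by their traces on this space. These traces satisfy (2) at the origin, along the $\xi$-axis and the $\eta$-axis respectively, with a common constant $K\ge1$.

Suppose the conclusion fails. Dilations do not change $K$, so we may assume that (2) holds with radius $13K^3$ and that, within the ball of this radius,

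- the plane $s=0$ is contained in $A\cap B$;
- $A\cap B$ has no point with $s>0$.

All the points used below lie in this ball. Put $Q=[-1,1]^2$ and $s_0=1/(4K^2)$. Let $A_s,B_s\subset\mathbb R^2$ be the sections of $A,B$ at level $s$.

An *$A$-graph* at level $s$ is a curve $\{\xi=\alpha(\eta),\ |\eta|\le5K^2\}\subset A_s$ with $\alpha$ $K$-Lipschitzian. A point $(\xi,\eta)$ is *above* it if $\xi>\alpha(\eta)$ and *below* it if $\xi<\alpha(\eta)$. A *$B$-graph* is a curve $\{\eta=\beta(\xi),\ |\xi|\le3K\}\subset B_s$ with $\beta$ $K$-Lipschitzian.

Let $0\le s\le s_0$. By Lemma 2.2, each point of $A_s\cap Q$ lies on an $A$-graph, and each point of $B_s\cap Q$ lies on a $B$-graph. Such a $B$-graph stays in the strip $|\eta|\le5K^2$.

**Lemma 6.1.** *Let $0<s\le s_0$, let $a=(\xi_0,0)\in A_s$ with $|\xi_0|\le\frac12$, and let $b\in B_s\cap Q$. Then $b$ cannot be above one $A$-graph through $a$ and below another.*

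**Proof.** Suppose it is. The pointwise minimum $\alpha_-$ and maximum $\alpha_+$ of the two functions again define $A$-graphs through $a$. Removing them from the strip $|\eta|\le5K^2$ leaves three disjoint relatively open sets
$$\Omega_-=\{\xi<\alpha_-(\eta)\},\qquad\Omega_0=\{\alpha_-(\eta)<\xi<\alpha_+(\eta)\},\qquad\Omega_+=\{\xi>\alpha_+(\eta)\}.$$
The point $b_0=b$ lies in $\Omega_0$.

Applying (2) to $(\pm1,0,0)\in B$ gives points $b_\pm=(\pm1,\eta_\pm)\in B_s$ with $|\eta_\pm|\le1/(4K)$. Since $|\alpha_\pm(\eta_\pm)|\le\frac34$, we have $b_\pm\in\Omega_\pm$.

For $i\in\{-,0,+\}$ choose a $B$-graph $\beta_i$ through $b_i$. It is connected and misses $A_s$, so it lies in $\Omega_i$. The three $B$-graphs are therefore pairwise disjoint, and one of the functions, say $\beta_j$, lies strictly between the other two.

Let $T$ be the union of the graphs of $\alpha_-$ and $\alpha_+$ over $|\eta|\le1$. It is connected, because both pass through $a$. For each $i\ne j$, join $b_i$ to $T$ by a segment parallel to the $\xi$-axis and contained in $\Omega_i\cup T$. The union of $T$ and these two segments is a connected subset of the strip $|\xi|\le3K$ which misses the graph of $\beta_j$. But $\eta-\beta_j(\xi)$ has opposite signs at the two points $b_i$, $i\ne j$. This is a contradiction. □

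**Proof of Theorem 4.2.** By Lemma 2.2, for each $\tau\in[-\frac14,\frac14]$ there are continuous curves
$$a_\tau(s)=(\xi_\tau(s),0)\in A_s,\qquad b_\tau(s)=(\tau,\eta_\tau(s))\in B_s\cap Q\qquad(0\le s\le s_0),$$
both starting at $(\tau,0)$, with $|\xi_\tau(s)|\le\frac12$.

Fix $\tau\ne\theta$. Let $I_+$ be the set of $s\in[0,s_0]$ for which $b_\tau(s)$ is on or above some $A$-graph through $a_\theta(s)$. Define $I_-$ in the same way with "on or below". These sets cover $[0,s_0]$, and they are closed by the Arzelà–Ascoli theorem.

They are also disjoint. For $s>0$ this follows from Lemma 6.1, because $b_\tau(s)\notin A_s$. For $s=0$ it holds because every $A$-graph through $(\theta,0)$ has $\alpha(0)=\theta\ne\tau$.

By connectedness, one of $I_+$ and $I_-$ is empty. Hence $b_\tau(s_0)$ is above every $A$-graph through $a_\theta(s_0)$ when $\tau>\theta$, and below every such graph when $\tau<\theta$.

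Now let $\tau<\tau'$ and choose $\theta$ between them. The segment from $b_\tau(s_0)$ to $b_{\tau'}(s_0)$ lies in $Q$ and crosses an $A$-graph. Its length is therefore at least the distance between the disjoint compact sets $A_{s_0}\cap Q$ and $B_{s_0}\cap Q$, which is positive. So the points $b_\tau(s_0)$ form an infinite uniformly separated subset of $Q$. This contradicts the compactness of $Q$. □
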